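# A SHORT PROOF OF LOCAL CONVERGENCE FOR THE BFGS METHOD IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the BFGS method with unit steps converges locally and Q-linearly in a real Hilbert space. The functional is twice continuously differentiable, and its Hessian is coercive and Lipschitz continuous at a stationary point. The initial point must be near that point, and the initial operator must be symmetric and near the Hessian in the operator norm. The proof consists of a three-term identity for the update and one non-increasing quantity. It yields the main theorem of W. Yu (1998) without its Hilbert–Schmidt hypothesis. When the initial operator error is also compact, the same identity gives Q-superlinear convergence.

## 1. Introduction

The BFGS method minimizes a smooth functional using first derivatives only. Parameter identification for partial differential equations calls for a convergence theory of the method in function spaces.

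Yu [11, Theorem 2.6] proved local linear convergence in a Hilbert space when the initial inverse Hessian approximation has a small error in a weighted Hilbert–Schmidt norm. His proof passes through five lemmas, most of which concern the inverse update.

In Section 2 we prove this theorem from one lemma and one induction. Let $G$ be the Hessian at the solution and $J$ the mean Hessian along a step. The lemma states that, in an operator norm adapted to $G$, the update $A\mapsto A_+$ satisfies

$$\|A_+-G\|_G\le\|A-G\|_G+2\|J-G\|_G \tag{1.1}$$

whenever $A$ and $J$ are symmetric and at distance less than $1$ from $G$. Hence the operator error plus a fixed multiple of the error in the iterate cannot increase once it is small. Section 3 records a consequence for regularized identification problems.

The principal earlier approaches to local convergence are the following:

1. bounded deterioration in a weighted Frobenius norm, due to Broyden, Dennis and Moré [1] and followed by Yu [11];
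2. the Hilbert space theory of Griewank [5], in which compactness of the initial error gives superlinear convergence;
3. the trace and log-determinant potential of Byrd and Nocedal [2], in finite dimensions;
4. the textbook proof of Kelley [6, Section 4.1], which transforms the Hessian to the identity and expands the error of the inverse update as a projected error plus a remainder;
5. the preservation of bounds on relative eigenvalues, due to Fletcher [4] and used by Rodomanov and Nesterov [9, 10] to obtain explicit rates in finite dimensions.

The last two are the simplest that we know, and the last is the closest to ours. The general scheme of bounded deterioration comes from [1]. The order property used in our lemma is Lemma 6.1 of [9], and its derivation from the minimum formula for a Schur complement is standard. We claim neither idea.

The simplification lies in applying that order property to both $A$ and $J$, against the fixed operator $G$. This gives (1.1), which is additive and has an absolute constant. In contrast to approach 4, our proof of linear convergence needs no inverse update, change of variables or remainder estimate. In contrast to approach 5, it has no moving reference Hessian and no accumulated product of distortion factors to control. The induction involves only two consecutive iterates.

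Finally, Yu quotes superlinear convergence from [5]. We prove that statement too, so that neither result rests on earlier quasi-Newton theory. This supplementary argument follows the projected-error recursion of [6] and the weak convergence idea of Kelley and Sachs [7].

## 2. The BFGS method in Hilbert spaces

Let $H$ be a real Hilbert space with dual $H'$ and dual pairing $\langle\cdot,\cdot\rangle$. An operator $S\in\mathscr L(H;H')$ is *symmetric* if $\langle Su,v\rangle=\langle Sv,u\rangle$ for all $u,v\in H$. We write $S[v]=\langle Sv,v\rangle$.

Two standard facts about a symmetric $S$ will be used. First, $\|S\|=\sup_{\|v\|=1}|S[v]|$. Second, by the Lax–Milgram theorem, if $S[v]\ge c\|v\|^2$ for all $v$ and some $c>0$, then $S$ is invertible and $\|S^{-1}\|\le1/c$.

To minimize $f:H\to\mathbb R$, the BFGS method starts from $x_0$ and a symmetric $A_0$ and computes

$$A_ks_k=-f'(x_k),\qquad x_{k+1}=x_k+s_k,\qquad y_k=f'(x_{k+1})-f'(x_k), \tag{2.1}$$

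$$A_{k+1}=A_k-\frac{A_ks_k\langle A_ks_k,\cdot\rangle}{\langle A_ks_k,s_k\rangle}+\frac{y_k\langle y_k,\cdot\rangle}{\langle y_k,s_k\rangle}. \tag{2.2}$$

It stops if $s_k=0$. We put $B_k=A_k^{-1}$. Symmetry of $A_0$ is also a standing convention in [11], where it is needed for the inverse update formula and for Lemma 2.3.

Our assumptions are those of [11].

**H1** The functional $f$ is of class $C^2$ on an open convex set $D_0\subset H$.

**H2** At some $x^*\in D_0$ we have $f'(x^*)=0$. The operator $G=f''(x^*)$ satisfies $\|G\|\le\beta$ and $\|f''(x)-G\|\le L\|x-x^*\|$ for all $x\in D_0$.

**H3** For some $\lambda>0$, $G[v]\ge\lambda\|v\|^2$ for all $v\in H$.

DEFINITION 2.1. For symmetric $S$, let $\|S\|_G=\sup_{v\ne0}|S[v]|/G[v]$.

The two facts above give

$$\lambda\|S\|_G\le\|S\|\le\beta\|S\|_G, \tag{2.3}$$

$$\|S-G\|_G\le\tfrac12\quad\Longrightarrow\quad\|S\|\le3\beta/2,\quad\|S^{-1}\|\le2/\lambda. \tag{2.4}$$

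If $a,b\in D_0$ lie within distance $r$ of $x^*$, then by **H2** the symmetric operator $J=\int_0^1f''(b+t(a-b))\,dt$ satisfies

$$f'(a)-f'(b)=J(a-b),\qquad\|J-G\|_G\le Lr/\lambda. \tag{2.5}$$

DEFINITION 2.2. For symmetric $S$ and $s\in H$ with $S[s]>0$, let $S^s=S-Ss\langle Ss,\cdot\rangle/S[s]$.

Minimizing a quadratic polynomial in $t$ shows that

$$S^s[v]=\min_{t\in\mathbb R}S[v-ts]. \tag{2.6}$$

LEMMA 2.1. *Let $A$ and $J$ be symmetric, with $\|A-G\|_G<1$ and $\|J-G\|_G<1$. Let $s\ne0$ and $y=Js$. Then the update $A_+$ given by (2.2) is well-defined and symmetric, and (1.1) holds.*

PROOF. Let $S$ be $A$ or $J$, and put $\rho=\|S-G\|_G$. Then

$$(1-\rho)G[w]\le S[w]\le(1+\rho)G[w],\qquad\forall w\in H.$$

In particular, the denominators $A[s]$ and $J[s]$ in (2.2) are positive. Take $w=v-ts$ and minimize over $t$. By (2.6),

$$|S^s[v]-G^s[v]|\le\rho\,G^s[v]\le\rho\,G[v],$$

that is,

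$$\|S^s-G^s\|_G\le\|S-G\|_G. \tag{2.7}$$

Since $y=Js$, the update is $A_+=A^s+J-J^s$. Therefore

$$A_+-G=(A^s-G^s)-(J^s-G^s)+(J-G), \tag{2.8}$$

and (1.1) follows from (2.7) and the triangle inequality. ∎

THEOREM 2.2. *Assume **H1–H3** and let $\gamma\in(0,1)$. Suppose that $A_0$ is symmetric, that $D_0$ contains the closed ball about $x^*$ of radius $\|x_0-x^*\|$, and that*

$$\|A_0-G\|_G+\frac{2L\|x_0-x^*\|}{\lambda(1-\gamma)}\le\frac{\gamma\lambda}{2\beta}. \tag{2.9}$$

*Then the method is well-defined, it can stop only at $x^*$, and at every step*

$$\|x_{k+1}-x^*\|\le\gamma\|x_k-x^*\|,\qquad\|A_k\|\le3\beta/2,\qquad\|B_k\|\le2/\lambda.$$

PROOF. Put

$$r_k=\|x_k-x^*\|,\qquad\rho_k=\|A_k-G\|_G,\qquad\tau_k=\frac{Lr_k}{\lambda},\qquad\Phi_k=\rho_k+\frac{2\tau_k}{1-\gamma}.$$

Suppose that $x_k$ and a symmetric $A_k$ have been obtained, with $r_k\le r_0$ and $\Phi_k\le\Phi_0$. By (2.9), $\rho_k+\tau_k\le\gamma\lambda/(2\beta)<1/2$, so (2.4) gives the bounds on $A_k$ and $B_k$.

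By (2.5), $f'(x_k)=J(x_k-x^*)$ with $\|J-G\|_G\le\tau_k$. Thus $x_{k+1}-x^*=B_k(A_k-J)(x_k-x^*)$, and (2.3) gives

$$r_{k+1}\le\frac{2\beta}{\lambda}(\rho_k+\tau_k)\,r_k\le\gamma r_k.$$

If $s_k=0$, this forces $x_k=x^*$. Otherwise (2.5) gives $y_k=J_ks_k$ with $\|J_k-G\|_G\le\tau_k$. By Lemma 2.1, $A_{k+1}$ is well-defined and symmetric, and

$$\Phi_{k+1}\le\rho_k+2\tau_k+\frac{2\gamma\tau_k}{1-\gamma}=\Phi_k.$$

This completes the induction. ∎

It remains to translate the initial condition into that of [11]. Let $\Lambda=G^{-1}$, let $K:H\to H'$ be the Riesz isometry, and let $M=(K^{-1}G)^{1/2}$. The norm used there is $\|T\|_M=\|KMTKM\|_2$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

COROLLARY 2.3 (Theorem 2.6 of [11], including the conclusions of its Lemma 2.2). *Assume **H1–H3**. For every $\gamma\in(0,1)$ there are $\epsilon,\delta>0$ with the following property. If $\|x_0-x^*\|\le\epsilon$ and $B_0\in\mathscr L(H';H)$ is symmetric with $\|B_0-\Lambda\|_M\le\delta$, then $B_0$ is invertible and all conclusions of Theorem 2.2 hold with $A_0=B_0^{-1}$. The same is true with the operator norm in place of $\|\cdot\|_M$.*

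PROOF. Inversion is defined and continuous near $\Lambda$ in the operator norm. Hence the hypotheses of Theorem 2.2 hold when $\|x_0-x^*\|$ and $\|B_0-\Lambda\|$ are small. The Hilbert–Schmidt norm dominates the operator norm, so $\|B_0-\Lambda\|\le\|M^{-1}\|^2\|B_0-\Lambda\|_M$. ∎

The proof of the main theorem is now complete. We turn to the superlinear statement, which is Theorem 2.7 of [11] and is due to Griewank [5].

THEOREM 2.4. *Let the hypotheses of Theorem 2.2 hold, and let $A_0-G$ be compact. Then either the method stops at $x^*$, or*

$$\lim_{k\to\infty}\|x_{k+1}-x^*\|/\|x_k-x^*\|=0.$$

PROOF. Suppose that the method does not stop. Keep the operators $J_k$ and the numbers $\tau_k$ from the proof of Theorem 2.2, and note that $\sum\tau_k<\infty$.

The conclusion is unchanged under an equivalent norm. We may therefore give $H$ the inner product $(u,v)=\langle Gu,v\rangle$ and use it to identify $H'$ with $H$. Then $G=I$, and $\|\cdot\|_G$ is the operator norm on symmetric operators. In particular, $\|A_k-I\|\le1/2$ and $\|B_k\|\le2$.

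Put $u_k=s_k/\|s_k\|$, $P_k=u_k(u_k,\cdot)$ and $Q_k=I-P_k=I^{s_k}$. By (2.7) and (2.8),

$$A_{k+1}=A_k^{s_k}+P_k+R_k,\qquad\|R_k\|\le2\tau_k.$$

Definition 2.2 gives $A_k^{s_k}P_k=0$ and $A_k^{s_k}B_kQ_k=Q_k$. Hence $C_k=Q_kB_kQ_k+P_k$ satisfies $(A_k^{s_k}+P_k)C_k=I$, and so $C_k-B_{k+1}=B_{k+1}R_kC_k$. Since $\|C_k\|\le2$, the errors $E_k=B_k-I$ satisfy

$$\|E_{k+1}-Q_kE_kQ_k\|\le8\tau_k. \tag{2.10}$$

Fix $m$, and define $T_m=I$ and $T_{k+1}=Q_kT_k$ for $k\ge m$. Iterating (2.10) gives

$$\|E_k-T_kE_mT_k^*\|\le8\sum_{j\ge m}\tau_j,\qquad k\ge m. \tag{2.11}$$

For each $v\in H$, the numbers

$$(v,T_k^*u_k)^2=\|T_kv\|^2-\|T_{k+1}v\|^2$$

have a finite sum. Thus $T_k^*u_k\to0$ weakly. The operator $E_m=B_m(I-A_m)$ is compact, because $A_m-A_0$ has finite rank. Therefore $E_mT_k^*u_k\to0$ in norm. As $\|T_k\|\le1$, (2.11) yields

$$\limsup_{k\to\infty}\|E_ku_k\|\le8\sum_{j\ge m}\tau_j.$$

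Letting $m\to\infty$, we obtain $(A_k-I)u_k=-A_kE_ku_k\to0$, which is the condition of Dennis and Moré [3]. Now $f'(x_{k+1})=(J_k-A_k)s_k$ and $\|J_k-I\|\le\tau_k\to0$. Applying (2.5) to $x_{k+1}$ and $x^*$, with $\tau_{k+1}\le1/2$, we get

$$\|x_{k+1}-x^*\|\le2\|f'(x_{k+1})\|=o(\|s_k\|).$$

The result follows from $\|s_k\|\le\|x_{k+1}-x^*\|+\|x_k-x^*\|$. ∎

Under the Hilbert–Schmidt hypothesis of Corollary 2.3, the operator $A_0-G=A_0(\Lambda-B_0)G$ is automatically compact, so Theorem 2.4 applies.

## 3. Identification by regularized minimization

Let $i:H\to X$ be a compact embedding into a Banach space, let $F$ be a real misfit functional on an open subset of $X$, and consider

$$f(q)=F(iq)+\frac\alpha2\|q\|^2,\qquad\alpha>0.$$

In the parabolic problem of [11], $H$ is a Sobolev space, $X$ is a Hölder space, and $F$ measures the error in the final state.

THEOREM 3.1. *Suppose that $F$ is of class $C^3$ near $iq^*$, that $f'(q^*)=0$, and that $f''(q^*)$ satisfies **H3**. If $q_0$ is sufficiently close to $q^*$ and $A_0=f''(q_0)$, then the BFGS method stops at $q^*$ or converges to it Q-superlinearly.*

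PROOF. The third derivative of $f$ is bounded on a small ball about $q^*$, so **H1–H3** hold there. Since $\|A_0-G\|\le L\|q_0-q^*\|$, condition (2.9) holds with $\gamma=1/2$ when $q_0$ is close to $q^*$. The operator

$$A_0-G=i^*\big[F''(iq_0)-F''(iq^*)\big]\,i$$

is compact because $i$ is. Now apply Theorem 2.4. ∎

Here $q^*$ is a stationary point of the regularized functional. The smoothness of $F$ and the coercivity of $f''(q^*)$ are hypotheses, to be checked for the particular differential equation.

## References

[1] C. G. Broyden, J. E. Dennis and J. J. Moré, "On the local and superlinear convergence of quasi-Newton methods", *J. Inst. Math. Appl.* **12** (1973) 223–245.

[2] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization", *SIAM J. Numer. Anal.* **26** (1989) 727–739.

[3] J. E. Dennis and J. J. Moré, "A characterization of superlinear convergence and its application to quasi-Newton methods", *Math. Comp.* **28** (1974) 549–560.

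[4] R. Fletcher, "A new approach to variable metric algorithms", *Comput. J.* **13** (1970) 317–322.

[5] A. Griewank, "The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces", *SIAM J. Numer. Anal.* **24** (1987) 684–705.

[6] C. T. Kelley, *Iterative Methods for Optimization* (SIAM, Philadelphia, 1999).

[7] C. T. Kelley and E. W. Sachs, "A new proof of superlinear convergence for Broyden's method in Hilbert space", *SIAM J. Optim.* **1** (1991) 146–150.

[8] A. Rodomanov, "Global complexity analysis of BFGS", arXiv:2404.15051 (2024).

[9] A. Rodomanov and Yu. Nesterov, "Rates of superlinear convergence for classical quasi-Newton methods", *Math. Program.* **194** (2022) 159–190.

[10] A. Rodomanov and Yu. Nesterov, "New results on superlinear convergence of classical quasi-Newton methods", *J. Optim. Theory Appl.* **188** (2021) 744–769.

[11] W. Yu, "A quasi-Newton approach to identification of a parabolic system", *J. Austral. Math. Soc. Ser. B* **40** (1998) 1–22.
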